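\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\GW}{\alpha_{\mathrm{GW}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Maximum cuts determine the off-policy tolerance of TD(0)\\
for reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which off-policy perturbation of a given reversible Markov chain is most
harmful to TD(0) with linear function approximation, and how large a perturbation
that chain tolerates. Following Overmars, Goseling and Boucherie, we measure a
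perturbation by the largest factor by which it changes a transition ratio.
We show that a worst perturbation is always given by a cut: it slows down the
transitions out of one set of states and leaves all other moves alone.
This yields an exact formula for the tolerance of every reversible chain, in terms
of a discounted version of its maximum cut. Below the tolerance, TD(0) converges
with probability one for all features. Above it, a single feature can make TD(0)
diverge with probability one.
We then study how much of the tolerance can be certified in polynomial time.
For a fixed discount factor $\gamma$, a semidefinite program achieves the ratio
$\GW+(1-\gamma)/400$, where $\GW=0.878\ldots$ is the Goemans--Williamson constant.
Using the optimal hardness of Max-Cut, we show that no algorithm exceeds
$\GW+9(1-\gamma)$ unless $\mathrm{NP}=\mathrm{coNP}$.
We obtain explicit thresholds for random walks on weighted graphs and for
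one-dimensional random walks.
\end{abstract}

\section{Introduction}
Temporal-difference (TD) learning \cite{sutton} estimates the expected discounted
reward of a Markov chain from sampled transitions. With linear function
approximation it converges when states are sampled on-policy \cite{tvr}, and it
can diverge when they are not \cite{baird}. Overmars, Goseling and Boucherie
\cite{ogb} showed that for reversible chains some off-policy sampling is harmless.
If the sampling chain changes every transition ratio $p_{ij}/p_{ji}$ by a factor
of at most $c$, then TD(0) converges for all features provided that
$\gamma<2/(c+1)$.

That guarantee is the same for all chains. In this work we fix the chain and ask
what the worst perturbation of size $c$ looks like. There are many candidates,
since changes in the transition ratios multiply along paths and can distort the
stationary distribution by a factor exponential in the diameter. It turns out that
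such accumulation does not make a perturbation more dangerous for stability. The
worst case is attained by oversampling one set of states by the factor $c$, and
finding this set is a maximum cut problem.

The mean dynamics of TD(0) are governed by the matrix
$A=\Phi^T\hat Q(\gamma P-I)\Phi$, built from the features $\Phi$, the sampling
distribution $\hat Q$ and the transition matrix $P$. For one known $\hat Q$,
checking that $A$ is negative definite for all $\Phi$ is an eigenvalue
computation. When only $c$ is known, this must be checked for a continuum of
sampling distributions.

We make two contributions. The first is a necessary and sufficient condition:
TD(0) converges for all features and all perturbations of size $c$ if and only if
\begin{equation}\label{eq:intro}
 \frac{(\sqrt c-1)^2}{2\sqrt c}\,\kappa_\gamma(P)<\frac{1-\gamma}{\gamma}.
\end{equation}
Here $\kappa_\gamma(P)$ is a quantity that we call the discounted maximum cut.
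As $\gamma\uparrow1$, it tends to the largest stationary probability that a step
of the chain crosses a cut. The second contribution describes how close an
efficiently checkable condition can come to \eqref{eq:intro}. Unless
$\mathrm{NP}=\mathrm{coNP}$, the best polynomial-time approximation ratio for
$\kappa_\gamma$ is $\GW+\Theta(1-\gamma)$. The hardness half of this statement
uses the optimal hardness of Max-Cut, which is proved in the recent preprint
\cite{openai} and was known earlier under the Unique Games Conjecture
\cite{kkmo,moo}.

Other work on the stability of the unmodified algorithm mostly concerns a known
sampling distribution. Kolter \cite{kolter} gives a linear matrix inequality in
this distribution for fixed features. Ghosh and Bellemare \cite{gb} separate safe
from unsafe features by comparing the eigenvalues of the symmetrised transition
matrix with $1/\gamma$, and Wu, Greenwald and Parr \cite{wgp} characterise
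convergence of the expected iteration on a given instance. In robust control,
nonsingularity and stability of interval matrices are known to be hard to decide
\cite{pr,nem}, and semidefinite relaxations with guarantees are available for
matrix inequalities with interval uncertainty \cite{btn}. Ratio versions of Max-Cut
with variables in $\{-1,0,1\}$ were studied by Trevisan \cite{trevisan} and by
Bhaskara et al.\ \cite{bcmv}. Our proofs borrow three tools from approximation
algorithms: hyperplane rounding \cite{gw}, the idea of passing the Gaussian
projections through a function other than the sign \cite{fl}, and the correlated
rounding of Kleinberg and Tardos \cite{kt}. To our knowledge, the cut structure of
the worst perturbation, the criterion \eqref{eq:intro} and its approximability
are new.

Section~\ref{sec:model} describes the model and the results that we take from the
literature. Section~\ref{sec:main} states the main results, and
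Section~\ref{sec:app} applies them to two families of random walks.
Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Model formulation}\label{sec:model}
The \emph{original chain} is a reversible, irreducible and aperiodic Markov chain
on $\cS=\{1,\dots,n\}$, $n\ge2$, with transition matrix $P$ and stationary
distribution $q$. Put $Q=\diag(q)$ and $u_{ij}=q_ip_{ij}=u_{ji}$. An \emph{edge}
is a pair $i\ne j$ with $p_{ij}>0$, and its transition ratio is
$\rho_{ij}=p_{ij}/p_{ji}$. Sums over $i,j$ run over ordered pairs.

A \emph{perturbed chain} is a reversible, irreducible and aperiodic chain $\hat P$
with the same edges. We mark its quantities with a hat and write
$h_i=\hat q_i/q_i$. By detailed balance, $\hat\rho_{ij}/\rho_{ij}=h_j/h_i$ on
every edge. For $c\ge1$ we call $\hat P$ a \emph{$c$-perturbation} if
\begin{equation}\label{eq:pert}
 1/c\le\hat\rho_{ij}/\rho_{ij}\le c\qquad\text{on every edge.}
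\end{equation}
An example is the \emph{cut perturbation} of a set $C\subseteq\cS$. It has
$\hat p_{ij}=p_{ij}/c$ for $i\in C$ and $j\notin C$, and $\hat p_{ij}=p_{ij}$ for
all other $i\neq j$, with the removed probability added to $\hat p_{ii}$. It is
reversible, with $h$ proportional to $c$ on $C$ and to $1$ elsewhere.

\begin{remark}\label{rem:loops}
In \cite{ogb} the two chains are also required to have self-loops at the same
states. We leave the self-loops free, since they do not enter \eqref{eq:pert}.
If $p_{ii}>0$ for all $i$, then cut perturbations meet the stricter requirement,
and all our results hold under either convention. For other chains our condition
remains sufficient under the stricter convention, but we do not claim that it is
necessary.
\end{remark}

Let $\gamma\in(0,1)$ be the discount factor and put $\beta=\gamma/(1-\gamma)$.
Let $r\in\mathbb R^n$ be the rewards, and let $\Phi\in\mathbb R^{n\times K}$ be a
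feature matrix of full column rank with rows $\phi(i)^T$. The states $\hat S_t$
follow $\hat P$. Given these, the successors $S'_t$ are drawn independently from
the rows $\hat S_t$ of $P$. Off-policy TD(0) is the recursion
\[
 w_{t+1}=w_t+\alpha_t\bigl(r(\hat S_t)+\gamma\phi(S_t')^Tw_t
 -\phi(\hat S_t)^Tw_t\bigr)\phi(\hat S_t),
\]
with positive nonincreasing step sizes such that $\sum_t\alpha_t=\infty$ and
$\sum_t\alpha_t^2<\infty$. Put $A=\Phi^T\hat Q(\gamma P-I)\Phi$ and
$b=\Phi^T\hat Qr$. The projected Bellman error of $w$ vanishes exactly when
$Aw+b=0$.

\begin{theorem}[{\cite[Theorem 2]{tvr}, \cite[Appendix B]{ogb}}]\label{thm:sa}
If $w^TAw<0$ for all $w\ne0$, then $w_t$ converges with probability one to the
unique solution of $Aw+b=0$.
\end{theorem}

Once $A$ is negative definite, the verification in \cite{ogb} uses only that
$\hat P$ is finite, irreducible and aperiodic. We call $c$ \emph{safe} for
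$(P,\gamma)$ if $w_t$ converges with probability one to a zero of the projected
Bellman error for every $c$-perturbation and all choices of features, rewards,
step sizes and $w_0$.

Next we define the quantity that decides safety. Let $\chi_C(i,j)$ be $1$ if
exactly one of $i,j$ lies in $C$, and $0$ otherwise. Write
$\|x\|_Q^2=\sum_iq_ix_i^2$ and $\cE(x)=\frac12\sum_{i,j}u_{ij}(x_i-x_j)^2$, and let
\[
 N(x,C)=\sum_{i,j}u_{ij}x_ix_j\chi_C(i,j),\qquad
 D(x)=\|x\|_Q^2+\beta\cE(x)=\frac{x^TQ(I-\gamma P)x}{1-\gamma}.
\]
The \emph{maximum cut} and the \emph{discounted maximum cut} of $P$ are
\begin{equation}\label{eq:kappa}
 \mc(P)=\max_{C\subseteq\cS}N(\one,C),\qquad
 \kappa_\gamma(P)=\max_{C\subseteq\cS}\ \max_{x\ge0,\ x\ne0}\frac{N(x,C)}{D(x)}.
\end{equation}
Thus $\kappa_\gamma$ may concentrate on a part of the chain that is easy to cut,
at the price $\beta\cE(x)$. Since $x_ix_j\le(x_i^2+x_j^2)/2$, we have
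$0<\mc(P)\le\kappa_\gamma(P)\le1$.

Finally we recall two facts about Max-Cut. The Goemans--Williamson constant
\cite{gw} is
\begin{equation}\label{eq:gw}
 \GW=\min_{-1\le\tau<1}\frac{2\arccos\tau}{\pi(1-\tau)}=0.87856\ldots
\end{equation}
For a loopless graph $G$ with positive rational edge weights, let
$\mc(G)\in[\frac12,1]$ be the largest fraction of the weight that crosses a cut.
Call $\nu<1$ a \emph{hard ratio} if there is a polynomial-time map from 3SAT
formulas to pairs $(G,a)$, with $a$ rational, such that $\mc(G)\ge a$ for
satisfiable formulas and $\mc(G)\le\nu a$ for unsatisfiable ones.

\begin{theorem}\label{thm:maxcut}
(i) Every $\nu\in(16/17,1)$ is a hard ratio \cite{hastad,tssw}.
(ii) Every $\nu\in(\GW,1)$ is a hard ratio \cite{openai}.
\end{theorem}

Part (ii) also follows from the Unique Games Conjecture \cite{kkmo,moo}, and we
use it only in Theorem~\ref{thm:hard}(ii). We may assume that $a\in[\frac12,1]$,
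since otherwise $a$ already decides the formula. We may also assume that $G$ is
connected, since merging one vertex from each component preserves $\mc(G)$.

\section{Main results}\label{sec:main}
For $c>0$ define
\[
 \varepsilon(c)=\frac{(\sqrt c-1)^2}{2\sqrt c}
 =\cosh\bigl(\tfrac12\log c\bigr)-1=2\sinh^2\bigl(\tfrac14\log c\bigr).
\]
The \emph{tolerance} $c^*=c^*(P,\gamma)>1$ is the solution of
$\beta\,\varepsilon(c^*)\,\kappa_\gamma(P)=1$, that is,
\begin{equation}\label{eq:cstar}
 \log c^*=4\arsinh\sqrt{\frac{1-\gamma}{2\gamma\,\kappa_\gamma(P)}} .
\end{equation}

\begin{theorem}\label{thm:main}
A number $c\ge1$ is safe for $(P,\gamma)$ if and only if $c<c^*$.
Moreover, let $c>c^*$ and let $\hat P$ be the cut perturbation of a set $C$ that
attains $\kappa_\gamma(P)$. Then for every step size sequence there is a single
feature for which, with $r=0$ and $w_0\ne0$, we have $|w_t|\to\infty$ with
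probability one.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its main ingredient is the following
lemma, proved in Appendix~\ref{app:cut}. It says that a perturbation costs a
separate amount on each edge, and that a mixture of cuts costs at least as much on
all edges simultaneously.

\begin{lemma}\label{lem:cut}
Let $\hat P$ be a $c$-perturbation. For $f\in\mathbb R^n$ and
$x_i=\sqrt{h_i}\,f_i$,
\begin{equation}\label{eq:form}
 \frac{f^T\hat Q(I-\gamma P)f}{1-\gamma}
 =D(x)-\beta\sum_{i,j}u_{ij}\,\varepsilon(h_j/h_i)\,x_ix_j .
\end{equation}
Furthermore, there is a random set $C\subseteq\cS$ such that
$\varepsilon(h_j/h_i)\le\varepsilon(c)\,\E\chi_C(i,j)$ on every edge.
\end{lemma}

By Theorem~\ref{thm:main}, every upper bound on $\kappa_\gamma(P)$ is a convergence
guarantee. The trivial bound $\kappa_\gamma\le1$ gives the condition
$\gamma<2\sqrt c/(c+1)$, which contains that of \cite{ogb}. To use the structure
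of the chain, we relax \eqref{eq:kappa} to a semidefinite program. With $U=QP$ and
$M=(Q-\gamma U)/(1-\gamma)$, let
\begin{equation}\label{eq:sdp}
 \sigma_\gamma(P)=\max\Bigl\{\tfrac12\tr\bigl(U(X-Y)\bigr):\
 X,Y\succeq0,\ \ X_{ii}=Y_{ii}\ \text{for all }i,\ \ \tr(MX)=1\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:sdp}
For every $P$ and $\gamma$,
\[
 \Bigl(\GW+\frac{1-\gamma}{400}\Bigr)\sigma_\gamma(P)\le\kappa_\gamma(P)
 \le\sigma_\gamma(P).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sdp}. It follows that $c$ is safe whenever
$\beta\,\varepsilon(c)\,\sigma_\gamma(P)<1$. By \eqref{eq:cstar} and the concavity
of $\arsinh$ on $[0,\infty)$, this test accepts every $c$ with
$\log c\le0.937\log c^*$, on every reversible chain.

We now ask whether another efficient test could do much better. Fix a rational
$\gamma$. A \emph{$\nu$-approximation} is a deterministic polynomial-time
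algorithm that, given a rational $P$, returns a number $k$ with
$\nu k\le\kappa_\gamma(P)\le k$. It certifies the safety of all $c$ with
$\varepsilon(c)<\nu\,\varepsilon(c^*)$. Conversely, a polynomial-time test that
accepts all these $c$, and only safe ones, gives by bisection a
$\nu'$-approximation for each $\nu'<\nu$. Let $\nu^*(\gamma)$ be the supremum of
the attainable $\nu$.

\begin{theorem}\label{thm:hard}
For every rational $\gamma\in(0,1)$ the following hold, also when the input is
restricted to chains with $p_{ii}>0$ for all $i$.
\begin{enumerate}
\item[(i)] If $\mathrm P\ne\mathrm{NP}$, then $\nu^*(\gamma)\le1-10^{-5}$.
\item[(ii)] If $\mathrm{NP}\ne\mathrm{coNP}$, then
\[
 \GW+\frac{1-\gamma}{400}\ \le\ \nu^*(\gamma)\ \le\ \GW+9(1-\gamma).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The lower bound in (ii) is unconditional.
The difficulty in the upper bound is that $\gamma$ stays fixed while the chain
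grows, so $\kappa_\gamma$ may be determined by a small part of the graph that has
little effect on the maximum cut. We show that suitable self-loops make all such
parts unprofitable. These self-loops come from a minimax argument and are not
computed. They serve as a witness that the maximum cut is small, which explains
the assumption $\mathrm{NP}\ne\mathrm{coNP}$.

\section{Applications}\label{sec:app}
We first relate the tolerance of a walk on a weighted graph to the ordinary maximum
cut. We then treat the one-dimensional random walk, where the worst cut is known.
Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Random walk on a weighted graph}
For the walk on a connected weighted graph, possibly with loops, $u_{ij}$ is
proportional to the weight of $\{i,j\}$. Hence $\mc(P)$ is the normalised maximum
cut of the graph. Let $g>0$ be one minus the second largest eigenvalue of $P$.

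\begin{corollary}\label{cor:graph}
We have
\[
 \mc(P)\le\kappa_\gamma(P)\le
 \min\Bigl\{\mc(P)+\frac1{1+\beta g},\ \max_i(1-p_{ii})\Bigr\}.
\]
In particular, $c^*-1\sim\sqrt{8(1-\gamma)/\mc(P)}$ as $\gamma\uparrow1$.
\end{corollary}

If the edges form a bipartite graph, then the bipartition separates every edge and
is a worst cut for every $\gamma$. For instance, consider a reversible queueing
model in which each move adds or removes one customer. A worst perturbation
oversamples the states with an even number of customers.

If in addition every state is left with the same probability $p$, then
$\kappa_\gamma(P)=p$. At $\gamma=0.99$, the tolerance is $c^*\approx1.49$ for
$p=1/2$ and $c^*\approx2.44$ for $p=1/10$. The condition $\gamma<2/(c+1)$ allows
$c$ up to about $1.02$ in both cases.

\subsection{One-dimensional random walk}
The simple random walk with ratio $\rho$ steps right with probability
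$\rho/(\rho+1)$ and left otherwise, and it stays in place when a step would leave
$\cS$. Let the perturbed chain be the simple random walk with ratio $\delta\rho$,
as in \cite[Corollary~1]{ogb}. Every edge then has
$\varepsilon(h_j/h_i)=\varepsilon(\delta)$. By \eqref{eq:form}, this change of
drift is exactly as harmful as the cut between even and odd states with
$c=\max\{\delta,1/\delta\}$.

\begin{corollary}\label{cor:walk}
Let $R=\max\{\rho,1/\rho\}$, $\zeta=(1+\delta)/(2\sqrt\delta)$ and
\[
 \gamma^*=\begin{cases}(R+1)/(R+\zeta^2)&\text{if }\zeta^2\le R,\\
 (R+1)/(2\zeta\sqrt R)&\text{if }\zeta^2>R.\end{cases}
\]
If $\gamma<\gamma^*$, then TD(0) converges with probability one for every $n$ and
all features. If $\gamma>\gamma^*$, then for all large $n$ there is a single
feature for which it diverges with probability one when $r=0$ and $w_0\ne0$.
\end{corollary}

For $\rho=\delta=2$ this gives $\gamma^*=0.96$, while \cite[Corollary~1]{ogb}
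requires $\gamma<0.75$. The corollary thus quantifies, for worst-case features and
long walks, the gap that was observed numerically in \cite{ogb}.

\section{Conclusion and discussion}\label{sec:concl}
The amount of off-policy sampling that a reversible chain tolerates is determined
by its discounted maximum cut, and a cut is a worst perturbation. The tolerance is
NP-hard to compute for every fixed discount factor. A semidefinite program
recovers most of it, with a ratio that is optimal up to $O(1-\gamma)$ unless
$\mathrm{NP}=\mathrm{coNP}$.

We have not optimised the constants in Theorem~\ref{thm:hard}. We do not know
whether \eqref{eq:sdp} attains $\nu^*(\gamma)$ exactly, or whether
$\mathrm P\ne\mathrm{NP}$ suffices in part (ii).

Our notion of safety ranges over all features. A prescribed feature matrix may
tolerate more, and our argument does not identify its worst perturbation.
Lemma~\ref{lem:cut} also uses that the same bound $c$ applies to every pair of
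states linked by an update. Edge-dependent bounds and multi-step methods therefore
need a different argument.

\appendix

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
We have $f^T\hat Qf=\|x\|_Q^2$. Since $u_{ij}=u_{ji}$,
\[
 f^T\hat QPf=\sum_{i,j}u_{ij}\sqrt{h_i/h_j}\,x_ix_j
 =\sum_{i,j}u_{ij}\frac{\sqrt{h_i/h_j}+\sqrt{h_j/h_i}}2\,x_ix_j
 =\sum_{i,j}u_{ij}\bigl(1+\varepsilon(h_j/h_i)\bigr)x_ix_j .
\]
Together with $(1-\gamma)D(x)=\|x\|_Q^2-\gamma\sum_{i,j}u_{ij}x_ix_j$, this gives
\eqref{eq:form}.

The second claim is trivial for $c=1$. For $c>1$ we use the standard device of a
randomly shifted grid. Put $y_i=\log h_i/\log c$, so that $|y_i-y_j|\le1$ on every
edge. Let $W$ be uniform on $[0,1)$ and set
\[
 C=\{i:\lfloor y_i+W\rfloor\text{ is even}\}.
\]
On an edge, the integers $\lfloor y_i+W\rfloor$ and $\lfloor y_j+W\rfloor$ differ
by at most one, and they differ with probability $|y_i-y_j|$. Hence
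$\E\chi_C(i,j)=|y_i-y_j|$. The function $\cosh-1$ is convex and vanishes at zero,
so
\[
 \varepsilon(h_j/h_i)=\cosh\bigl(|y_i-y_j|\cdot\tfrac12\log c\bigr)-1
 \le|y_i-y_j|\,\varepsilon(c).
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first show that a negative direction of the quadratic form makes the stochastic
iteration itself diverge.

\begin{lemma}\label{lem:div}
Suppose that $f^T\hat Q(I-\gamma P)f<0$. Let $K=1$, $r=0$ and $w_0\ne0$, and let
$\Phi$ be a sufficiently small positive multiple of $f$. Then $|w_t|\to\infty$
with probability one.
\end{lemma}

\begin{proof}
Here $A>0$ is a scalar, and $w_{t+1}=(1+\alpha_tA_t)w_t$ with
$A_t=\phi(\hat S_t)(\gamma\phi(S'_t)-\phi(\hat S_t))$. Scale $\Phi$ so that
$\alpha_0|A_t|\le\frac12$ always. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,
\[
 \log\frac{w_{T+1}}{w_0}\ge\frac A2\sum_{t\le T}\alpha_t
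 +\sum_{t\le T}\alpha_t\Bigl(A_t-\frac A2\Bigr)-\sum_{t\le T}\alpha_t^2A_t^2 .
\]
The first sum tends to infinity and the last is bounded. For the middle sum, let
$B_T=\sum_{t\le T}(A_t-A/2)$. The ergodic theorem for the finite irreducible chain
$(\hat S_t,S'_t)$ gives $B_T/T\to A/2$, so $\inf_TB_T>-\infty$ with probability
one. Summation by parts shows that the middle sum equals
$\sum_{t<T}(\alpha_t-\alpha_{t+1})B_t+\alpha_TB_T\ge\alpha_0\inf_tB_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\kappa=\kappa_\gamma(P)$. Let $c<c^*$, let $\hat P$ be a $c$-perturbation,
and let $f\ne0$. Take $x$ and $C$ from Lemma~\ref{lem:cut}, and let $|x|$ be the
entrywise absolute value. Since $\cE(|x|)\le\cE(x)$,
\[
 \sum_{i,j}u_{ij}\varepsilon(h_j/h_i)x_ix_j\le\varepsilon(c)\,\E N(|x|,C)
 \le\varepsilon(c)\,\kappa\,D(|x|)\le\varepsilon(c)\,\kappa\,D(x).
\]
By \eqref{eq:form},
\begin{equation}\label{eq:margin}
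 f^T\hat Q(I-\gamma P)f\ge(1-\gamma)\bigl(1-\beta\varepsilon(c)\kappa\bigr)D(x),
\end{equation}
and the right side is positive. Taking $f=\Phi w$ shows that $A$ is negative
definite, so $c$ is safe by Theorem~\ref{thm:sa}.

Now let $c\ge c^*$. Let $(x,C)$ attain $\kappa$, let $\hat P$ be the cut
perturbation of $C$, and put $f_i=x_i/\sqrt{h_i}$. Then
$\varepsilon(h_j/h_i)=\varepsilon(c)\chi_C(i,j)$, so \eqref{eq:margin} holds with
equality. If $c>c^*$, the right side is negative and Lemma~\ref{lem:div} applies.
If $c=c^*$, the choice $\Phi=f$, $r=f$ gives $A=0$ and $b>0$. The projected
Bellman error then has no zero, so $c^*$ is not safe.
\end{proof}

\section{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}
We round a solution of \eqref{eq:sdp} with a Gaussian vector. Its signs choose the
cut, as in \cite{gw}. Its magnitudes give extra weight to states far from the
separating hyperplane. A reweighting of strength $s$ gains order $s$ in $N$ and
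costs order $s^2/(1-\gamma)$, which suggests the choice
\[
 s=\frac{1-\gamma}{20},\qquad \psi(z)=(1-2s)^{1/4}e^{sz^2/2}.
\]

\begin{lemma}\label{lem:gauss}
Let $\xi,\xi'$ be jointly Gaussian with mean zero, unit variances and correlation
$\tau\in[-1,1]$. Then $\E\psi(\xi)^2=1$, $\E[\psi(\xi)\psi(\xi')]\ge1-s^2$, and
\[
 \E\bigl[\psi(\xi)\psi(\xi')1_{\{\xi\xi'<0\}}\bigr]
 \ge(1-s^2)\Bigl(\GW+\frac s{10}\Bigr)\frac{1-\tau}2 .
\]
\end{lemma}

\begin{proof}
The variables $\xi_\pm=(\xi\pm\xi')/\sqrt2$ are independent with variances
$1\pm\tau$, and $\xi^2+\xi'^2=\xi_+^2+\xi_-^2$. Hence
\[
 Z:=\E[\psi(\xi)\psi(\xi')]
 =\Bigl(\frac{1-2s}{(1-s)^2-s^2\tau^2}\Bigr)^{1/2}
 =\Bigl(1+\frac{s^2(1-\tau^2)}{1-2s}\Bigr)^{-1/2}\ge1-s^2,
\]
and $Z=1$ for $\tau=1$. Under the probability measure with density
$\psi(\xi)\psi(\xi')/Z$, the variables $\xi_\pm$ are independent centred Gaussians
with variances $(1\pm\tau)/(1-s(1\pm\tau))$. The correlation of $\xi$ and $\xi'$
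becomes
\[
 \tau'=\frac{\tau}{1-s(1-\tau^2)},\qquad\text{so that}\qquad
 1-\tau'=(1-\tau)F,\quad F=1-\frac{s\tau(1+\tau)}{1-s(1-\tau^2)}.
\]
Centred Gaussians with correlation $\tau'$ have opposite signs with probability
$\arccos(\tau')/\pi$. It therefore suffices to show that
\begin{equation}\label{eq:angle}
 \frac{\arccos\tau'}\pi\ge\Bigl(\GW+\frac s{10}\Bigr)\frac{1-\tau}2 .
\end{equation}
Note that $\GW+s/10<8/9$, because $s\le1/20$. We distinguish three cases.

If $\tau\ge0$, then $\tau'\in[0,1]$. Concavity of $\arccos$ on $[0,1]$ gives
$\arccos(\tau')/\pi\ge(1-\tau')/2$. Also
$F=(1-s(1+\tau))/(1-s(1-\tau^2))\ge1-2s\ge0.9$, and \eqref{eq:angle} follows.

If $-\sqrt3/2\le\tau\le-1/2$, then $-\tau(1+\tau)\ge0.116$, so $F\ge1+0.116s$.
Now \eqref{eq:angle} follows from \eqref{eq:gw} applied to $\tau'$, since
$0.116\,\GW>0.1$.

For the remaining $\tau<0$ we have $\tau'\le\tau$. With $\theta=\arccos\tau$, it
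is enough to show that $2\theta/(\pi(1-\cos\theta))\ge8/9$ for
$\theta\in(0,2\pi/3]\cup[5\pi/6,\pi]$. The derivative of this function has the
sign of $\tan(\theta/2)-\theta$, which is negative on $(0,2\pi/3]$ and positive on
$[5\pi/6,\pi)$. Its values at $2\pi/3$ and $5\pi/6$ are $8/9$ and $0.893\ldots$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Given $C$ and $x\ge0$ with $D(x)=1$, let $y_i=x_i$ on $C$ and $y_i=-x_i$
elsewhere. Then $X=xx^T$, $Y=yy^T$ is feasible in \eqref{eq:sdp} with value
$N(x,C)$. Hence $\kappa_\gamma\le\sigma_\gamma$.

Conversely, let $(X,Y)$ be optimal and put $x_i=\sqrt{X_{ii}}$. We can write
$Y_{ij}=x_ix_j\tau_{ij}$ with $(\tau_{ij})$ positive semidefinite and
$\tau_{ii}=1$. Since $X_{ij}\le x_ix_j$ and $u_{ij}\ge0$,
\[
 D(x)\le\tr(MX)=1,\qquad
 \sigma_\gamma\le\sum_{i,j}u_{ij}x_ix_j\frac{1-\tau_{ij}}2 .
\]
Let $\xi$ be a centred Gaussian vector with covariance $(\tau_{ij})$. Set
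$C=\{i:\xi_i>0\}$ and $z_i=x_i\psi(\xi_i)$. Lemma~\ref{lem:gauss} gives
\[
 \E N(z,C)\ge(1-s^2)\Bigl(\GW+\frac s{10}\Bigr)\sigma_\gamma,\qquad
 \E D(z)\le D(x)+\beta s^2\sum_{i,j}u_{ij}x_ix_j\le1+\beta s^2,
\]
where we used $\sum_{i,j}u_{ij}x_ix_j\le\|x\|_Q^2\le D(x)$. Every outcome satisfies
$N(z,C)\le\kappa_\gamma D(z)$. Moreover,
$(1-s^2)/(1+\beta s^2)\ge1-(1+\beta)s^2=1-s/20$. Therefore
\[
 \frac{\kappa_\gamma}{\sigma_\gamma}\ge
 \Bigl(\GW+\frac s{10}\Bigr)\Bigl(1-\frac s{20}\Bigr)\ge\GW+\frac s{20}
 =\GW+\frac{1-\gamma}{400}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Throughout, the edge weights $v_{ij}=v_{ji}$ of a loopless graph are normalised by
$\sum_{i,j}v_{ij}=1$, and $\pi_i=\sum_jv_{ij}$. We begin with the lemma on
self-loops.

Let $G$ be connected, with $n$ vertices. For a probability vector $\omega$ on the
vertices, let $P_\omega$ be the chain with $u_{ij}=v_{ij}/2$ for $i\ne j$ and
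$u_{ii}=\omega_i/2$. It is reversible, irreducible and aperiodic, with
$q=(\pi+\omega)/2$. Let $N_G$ and $\cE_G$ denote $N$ and $\cE$ with $v$ in place
of $u$. Then
\begin{equation}\label{eq:komega}
 \kappa_\gamma(P_\omega)=\max_{C}\max_{x\ge0,\ x\ne0}
 \frac{N_G(x,C)}{\sum_i(\pi_i+\omega_i)x_i^2+\beta\cE_G(x)} .
\end{equation}

\begin{lemma}\label{lem:loops}
Every $\omega$ satisfies $2\kappa_\gamma(P_\omega)\ge\mc(G)$, and some $\omega$
satisfies $2\kappa_\gamma(P_\omega)\le(1+9/\beta)\mc(G)$.
\end{lemma}

\begin{proof}
The first claim follows by taking $x=\one$. Put $\lambda=(1+9/\beta)\mc(G)$. If
$\lambda\ge1$, then $\omega=\pi$ proves the second claim, because
$N_G(x,C)\le\sum_i\pi_ix_i^2$. So let $\lambda<1$, and suppose that
$2\kappa_\gamma(P_\omega)>\lambda$ for every $\omega$. We construct a random cut
of expected weight greater than $\mc(G)$.

\emph{Step 1: a family of weighted cuts.} By \eqref{eq:komega}, for each $\omega$
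there is a pair $(x,C)$ with $x\geq0$ and
\[
 F(\omega;x,C):=N_G(x,C)-\frac\lambda2
 \Bigl(\sum_i(\pi_i+\omega_i)x_i^2+\beta\cE_G(x)\Bigr)>0 .
\]
The simplex is compact, so finitely many pairs $(x^\ell,C_\ell)$,
$1\le\ell\le L$, suffice for all $\omega$. As $F$ is affine in $\omega$, von
Neumann's minimax theorem gives a convex combination of the functions
$F(\cdot\,;x^\ell,C_\ell)$ that is positive on the whole simplex. As $F$ is
homogeneous of degree two in $x$, we can absorb the coefficients into the
$x^\ell$. After a common rescaling, the numbers $m_i=\sum_\ell(x_i^\ell)^2$ have
maximum $1$. Put
\[
 \bar N=\sum_\ell N_G(x^\ell,C_\ell),\qquad\bar\cE=\sum_\ell\cE_G(x^\ell),\qquad
 \bar m=\sum_i\pi_im_i\le1 .
\]
Letting $\omega$ be the point mass at a vertex with $m_i=1$ gives
\begin{equation}\label{eq:family}
 \bar N>\frac\lambda2\bigl(\bar m+1+\beta\bar\cE\bigr).
\end{equation}

\emph{Step 2: merging the cuts.} We use the rounding scheme of \cite{kt}. Define
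probability vectors $\mu_i$ on $\{0,\dots,L\}$ by $\mu_i(0)=1-m_i$ and
$\mu_i(\ell)=(x_i^\ell)^2$ for $\ell\ge1$. In independent rounds, draw $(\ell,y)$
uniformly from $\{0,\dots,L\}\times[0,1]$, and place every vertex $i$ that is not
yet placed and has $y<\mu_i(\ell)$. If $\ell\ge1$, these vertices are split
according to $C_\ell$, and one fresh fair coin decides which part goes to which
side. If $\ell=0$, each of them chooses a side by its own fair coin. With
probability one all vertices are eventually placed.

Fix an edge $\{i,j\}$. Put $\Delta_{ij}=\sum_{\ell\ge1}|\mu_i(\ell)-\mu_j(\ell)|$,
and let $d=\frac12(\Delta_{ij}+|m_i-m_j|)\le\Delta_{ij}$ be the total variation
distance between $\mu_i$ and $\mu_j$. The first round that places $i$ or $j$ has
label $\ell$ and places both with probability
$\min\{\mu_i(\ell),\mu_j(\ell)\}/(1+d)$. If they are placed in different rounds,
or with label $0$, they are separated with probability $\frac12$. So the edge is
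cut with probability
\[
 \frac12+\frac T{1+d},\qquad
 T=\sum_{\ell\ge1}\min\{\mu_i(\ell),\mu_j(\ell)\}
 \Bigl(\chi_{C_\ell}(i,j)-\frac12\Bigr).
\]
Since $|T|\le\frac12$, we have $T/(1+d)\ge T-\Delta_{ij}/2$. Write each minimum as
$\frac12(\mu_i(\ell)+\mu_j(\ell))-\frac12|\mu_i(\ell)-\mu_j(\ell)|$ and use
$\frac12(\mu_i(\ell)+\mu_j(\ell))\ge x_i^\ell x_j^\ell$. This gives
\[
 T\ge\sum_{\ell\ge1}x_i^\ell x_j^\ell\chi_{C_\ell}(i,j)
 -\frac{m_i+m_j}4-\frac{\Delta_{ij}}4 .
\]
Averaging over the edges with weights $v_{ij}$, we obtain
\begin{equation}\label{eq:merged}
 \mc(G)\ge\bar N+\frac{1-\bar m}2-\frac34\sum_{i,j}v_{ij}\Delta_{ij}.
\end{equation}

\emph{Step 3: comparing the two bounds.} By the Cauchy--Schwarz inequality,
\[
 \sum_{i,j}v_{ij}\Delta_{ij}
 =\sum_{i,j,\ell}v_{ij}\,|x_i^\ell-x_j^\ell|\,(x_i^\ell+x_j^\ell)
 \le\sqrt{2\bar\cE}\sqrt{4\bar m}\le\sqrt{8\bar\cE}.
\]
Insert this and \eqref{eq:family} into \eqref{eq:merged}, and use
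$1-\bar m\ge\lambda(1-\bar m)$. Then
\[
 \mc(G)>\lambda+\frac{\lambda\beta}2\bar\cE-\frac34\sqrt{8\bar\cE}
 \ge\lambda-\frac9{4\lambda\beta}\ge\lambda-\frac9\beta\mc(G)=\mc(G).
\]
The second inequality minimises over $\bar\cE\ge0$, and the third uses
$\lambda\ge\mc(G)\ge\frac12$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Take $(G,a)$ from Theorem~\ref{thm:maxcut}(i) with ratio $19/20$. Let $v$ and
$\pi$ belong to the disjoint union of two copies of $G$. With $\eta=1/400$, define
$P$ by $u_{ij}=(1-\eta)\pi_i\pi_j+\eta v_{ij}$, so that $q=\pi$ and all
$p_{ij}>0$. Let $C$ consist of one side of a maximum cut in the first copy and the
other side in the second copy. Then $\pi(C)=\frac12$, and so
\[
 \kappa_\gamma(P)\ge N(\one,C)=\frac{1-\eta}2+\eta\mc(G).
\]
For an upper bound, let $C$ be arbitrary and let $x\ge0$ with $\|x\|_Q=1$. Put
$d=\|x-\one\|_Q$, so that $\bar x:=\sum_i\pi_ix_i=1-d^2/2\in[0,1]$. Then
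\[
 \sum_{i,j}\pi_i\pi_jx_ix_j\chi_C(i,j)\le\frac{\bar x^2}2\le\frac12-\frac{d^2}4,
 \qquad \sum_{i,j}v_{ij}x_ix_j\chi_C(i,j)\le\mc(G)+2d .
\]
The second bound follows from $x_ix_j=1+(x_i-1)x_j+(x_j-1)$ and the
Cauchy--Schwarz inequality. Since $D(x)\ge1$, maximising over $d$ gives
\[
 \kappa_\gamma(P)\le\frac{1-\eta}2+\eta\mc(G)+\frac{4\eta^2}{1-\eta}.
\]
Put $k_0=(1-\eta)/2+\eta a\le1$. A satisfiable formula has
$\kappa_\gamma(P)\ge k_0$. Since $a\ge\frac12$, an unsatisfiable one has
$\kappa_\gamma(P)\le k_0-\eta(\frac1{40}-\frac4{399})<k_0-3\cdot10^{-5}$.
A $(1-10^{-5})$-approximation thus returns a value below $k_0$ exactly for the
unsatisfiable formulas, which implies $\mathrm P=\mathrm{NP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
The feasible set of \eqref{eq:sdp} is bounded because $M\succeq Q$, and it has the
relative interior point $X=Y=I/\tr M$. Its value is at least
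$\max_{i\ne j}u_{ij}$. The ellipsoid method therefore computes $\sigma_\gamma(P)$
to any fixed relative accuracy in polynomial time, and Theorem~\ref{thm:sdp} gives
the lower bound.

For the upper bound, suppose that there is a $\nu$-approximation with
$\nu>\GW+9(1-\gamma)$. As $\nu\le1$, we have $\gamma>0.98>\GW$, and hence
$\GW(1+9/\beta)<\nu$. Choose $\nu_0>\GW$ and a positive integer $J$ such that
\[
 \nu_0(1+9/\beta)(1+1/J)<\nu .
\]
Take $(G,a)$ from Theorem~\ref{thm:maxcut}(ii) with ratio $\nu_0$. Let $\Omega$ be
the set of probability vectors whose entries are positive multiples of
$1/((J+1)n)$. For every probability vector $\omega$, the integers
$\lfloor Jn\omega_i\rfloor+1$ sum to at most $(J+1)n$. So there is
$\omega'\in\Omega$ with $\omega'\ge\omega/(1+1/J)$, and \eqref{eq:komega} gives
$\kappa_\gamma(P_{\omega'})\le(1+1/J)\kappa_\gamma(P_\omega)$.

Let $k(\omega')$ be the output of the algorithm on $P_{\omega'}$, a chain with
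positive diagonal. If the formula is satisfiable, Lemma~\ref{lem:loops} gives
$k(\omega')\ge a/2$ for all $\omega'\in\Omega$. If it is unsatisfiable, the lemma
gives some $\omega'\in\Omega$ with
\[
 k(\omega')\le\frac{(1+1/J)(1+9/\beta)\,\nu_0a}{2\nu}<\frac a2 .
\]
Such an $\omega'$ is a witness of unsatisfiability that has polynomial size and
can be checked in polynomial time. Hence $\mathrm{NP}=\mathrm{coNP}$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:graph} and~\ref{cor:walk}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Fix $C$ and $x\ge0$, and put $e_i=\sum_jp_{ij}\chi_C(i,j)\le1-p_{ii}$. Then
$N(x,C)\le\sum_iq_ie_ix_i^2$, which gives $\kappa_\gamma\le\max_i(1-p_{ii})$.

Next write $x=\bar x\one+y$ with $\sum_iq_iy_i=0$. We have $\sum_iq_ie_i\le\mc(P)$
and $\cE(x)\ge g\|y\|_Q^2$. The triangle and Cauchy--Schwarz inequalities give
\[
 N(x,C)\le\bigl(\bar x\sqrt{\mc(P)}+\|y\|_Q\bigr)^2
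 \le\Bigl(\mc(P)+\frac1{1+\beta g}\Bigr)\bigl(\bar x^2+(1+\beta g)\|y\|_Q^2\bigr),
\]
and the last factor is at most $D(x)$. Hence $\kappa_\gamma(P)\to\mc(P)$ as
$\gamma\uparrow1$, and the asymptotic formula follows from \eqref{eq:cstar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:walk}]
Put $y_i=\sqrt{\hat q_i}f_i$ and $p=R/(R+1)\ge\frac12$. By \eqref{eq:form},
$f^T\hat Q(I-\gamma P)f=y^T(I-\gamma H)y$ for a symmetric tridiagonal matrix $H$
with $H_{i,i+1}=e:=\zeta\sqrt{p(1-p)}$. After reversing the order of the states if
necessary, $H_{11}=p$, $H_{nn}=1-p$, and the other diagonal entries vanish.

Let $\theta=\min\{1,e/p\}$ and $\lambda=e(\theta+1/\theta)$. Since
$e/p=\zeta/\sqrt R$, we have $\lambda=1/\gamma^*$. Also
$e/\theta=\max\{e,p\}\ge p$ and $e\theta=\min\{e,e^2/p\}\ge1-p$. The positive
vector $y_i=\theta^i$ therefore satisfies $Hy\le\lambda y$ entrywise. As $H$ is
nonnegative, its eigenvalues are at most $\lambda$. For $\gamma<\gamma^*$ the
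matrix $A$ is thus negative definite, and Theorem~\ref{thm:sa} applies.

The equality $(Hy)_i=\lambda y_i$ can fail only for $i=n$ if $\theta<1$, and only
for $i\in\{1,n\}$ if $\theta=1$. In both cases the share of these coordinates in
$y^Ty$ tends to zero as $n\to\infty$, so $y^THy/y^Ty\to\lambda$. For
$\gamma>\gamma^*$ and large $n$ we obtain $y^T(I-\gamma H)y<0$, and
Lemma~\ref{lem:div} gives divergence.
\end{proof}

\end{document}
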